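# Horizon-Free Distributional Off-Policy Evaluation via Recalibration, without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Assessing the risk of a policy requires its whole return distribution, which often has to be inferred from transitions logged under other policies. Existing guarantees for general model classes assume Bellman completeness, and their errors accumulate over the horizon. We show that it is enough for the class to contain the true return model, provided the data satisfy pushforward coverage or a realizable density-ratio condition. Our selector measures how much each candidate gains in log score under injective recalibrations, and it has no tuning parameter. Given $n$ transitions per step, coverage $C$ and a class $\mathcal F$, its squared total variation error is $O(C\log|\mathcal F|/n)$. This rate is minimax optimal, and the horizon enters only through a logarithmic minimum sample size. For normalized discounted returns, the squared Wasserstein error is $O(C\log|\mathcal F|/((1-\gamma)n))$ in every reward dimension. The method extends to successor measures and to risk-sensitive policy optimization.

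## 1 Introduction

In medicine or finance, two policies with the same expected return can carry very different risks. Distributional off-policy evaluation estimates the law of the return from logged data, before a policy is deployed. A practitioner typically has several fitted return models and must decide which one to trust.

In supervised learning, a proper score on held-out data would decide this. Off-policy data, however, contain no returns of the target policy. A model can only be scored against a target built from its own prediction at the next state. The score then includes the entropy of this target, which differs between models. The usual remedy is *Bellman completeness*, the assumption that the class is closed under the distributional Bellman operator [1, 2]. A list of separately trained models has no reason to be closed in this way. This leads to the following problem, which to our knowledge has remained open.

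> Can return distributions be learned off-policy, on arbitrarily large state spaces, from a class that is only known to contain the truth? If so, at what rate?

Our starting point is an idea of Gruber and Buettner [3]. A calibration error is hard to estimate because it involves an unknown entropy. Its *change under an injective recalibration* is a difference of proper scores, in which that entropy cancels. We apply this cancellation to transitions. Recalibrating a return forecast induces a recalibration of the unknown transition law, and the resulting gain in log score can be computed without knowing that law.

Our **contributions** are as follows. We...

- ... establish the limits of the problem. Raw scores select wrong models, ordinary concentrability is insufficient, and no estimator can beat the squared error $C\log|\mathcal F|/n$.
- ... introduce the **recalibration gain** and turn it into a computable upper bound on the error of every candidate. Minimizing this bound attains the optimal episodic rate without Bellman completeness.
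- ... derive guarantees for discounted returns and successor measures, as well as horizon-free, variance-dependent bounds for offline policy optimization.

## 2 Related Work

This section fixes the notation while reviewing the results we compare to and the ideas we use.

### 2.1 Distributional off-policy evaluation

Let $\mathcal X$ be a countable set of state–action pairs. No bound will depend on its size. A transition is $O=(X,R,X')$, where the next action in $X'$ is drawn from the target policy. We write $P(\cdot\mid x)$ for the law of $X'$ given $X=x$, and $\rho$ for the initial distribution. We abbreviate $p[w]=\int w\,dp$ and $P\psi(x)=\mathbb E[\psi(X')\mid X=x]$.

A **model** $f$ maps each $x$ to a distribution $f(x)$ on an outcome space $\mathcal Z$. Its **target** on a transition is a distribution $f^+(O)$. The true model is $\eta$. We treat three settings.

- **Episodic returns.** There are disjoint layers $\mathcal X_1,\dots,\mathcal X_H$ and $\mathcal X_{H+1}=\{\bot\}$, and each transition advances one layer. Rewards lie in $\mathcal Z=\mathbb R^m$, and $\eta(x)$ is the law of the sum of the remaining rewards. All models have $f(\bot)=\delta_0$. The target is the law of $R+Z$ with $Z\sim f(X')$. We set $\gamma=1$.
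- **Discounted returns.** Let $0<\gamma<1$. Rewards lie in a compact convex set $\mathcal Z\subset\mathbb R^m$ of diameter at most one, and $\eta(x)$ is the law of $(1-\gamma)\sum_{t\ge0}\gamma^tR_t$. The target is the law of $(1-\gamma)R+\gamma Z$ with $Z\sim f(X')$.
- **Successor measures** [4]. Let $0<\gamma<1$ and $\mathcal Z=\mathcal X$. Here $\eta(x)=(1-\gamma)\sum_{t\ge0}\gamma^tP^t(\cdot\mid x)$, and the target is $(1-\gamma)\delta_X+\gamma f(X')$.

The last two settings have a single layer that leads back to itself, so there we put $H=1$ and $\kappa=1-\gamma$. In the episodic setting we put $\kappa=1$. In all three, the Bellman equation reads
$$\eta(x)=\mathbb E[\eta^+(O)\mid X=x].\tag{1}$$

For each $h\le H$, the data contain $n$ transitions $O_{h,1},\dots,O_{h,n}$ whose starting points have an unknown law $\mu_h$ on $\mathcal X_h$. All transitions are independent. We are given a finite class $\mathcal F$ and assume only **realizability**, $\eta\in\mathcal F$.

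Let $d_h$ be the law of the $h$-th state–action pair under the target policy. For $\gamma<1$, let instead $d_1=(1-\gamma)\sum_t\gamma^t\rho P^t$. *Concentrability* means $d_h\le C\mu_h$ for all $h$.

The closest earlier work is that of Wu, Uehara and Sun [1]. Under concentrability and completeness of layer-wise classes $\mathcal F_h$, their fitted likelihood estimator has total variation error of order
$$\sum_{h=1}^H\sqrt{C\log(H|\mathcal F_h|/\delta)/n}.\tag{2}$$
They also prove Wasserstein bounds for discounted returns. Later work studies fitted iteration with other losses [2, 5]. Hong, Qi and Wong [6] avoid completeness by estimating the transition law. With a generative model on a finite state space, the minimax $W_1$ error is $((1-\gamma)n)^{-1/2}$ up to logarithms, given $n$ samples per state [7].

### 2.2 Selection without completeness

For expected returns, realizability and concentrability do not suffice [8, 9]. Two stronger forms of coverage are standard, and either one is enough for us.

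**Assumption 2.1.** At least one of the following holds.

- **(P)** *Pushforward coverage* [10]. We have $\rho\le C\mu_1$, and $P(\cdot\mid x)\le C\mu_{h+1}$ for all $x\in\mathcal X_h$ with $h<H$. For $\gamma<1$, the second condition is $P(\cdot\mid x)\le C\mu_1$ for all $x$.
- **(R)** *Ratio realizability* [11]. A known finite class $\mathcal A$ of functions $\mathcal X\to[0,1]$ contains some $a^*$ with $d_h=Ca^*\mu_h$ for all $h\le H$.

Under (P), the class $\mathcal A$ may be empty.

Xie and Jiang [10] introduced pairwise tournaments of value functions and obtained the rate $n^{-1/4}$ under pushforward coverage. Liu et al. [12] obtain $n^{-1/2}$ under a matrix invertibility condition; see also [13] for a recent tournament method. Van der Laan and Kallus [14] recalibrate scalar value predictions. We keep the pairwise design of [10] but compare entire distributions.

### 2.3 Proper scores and recalibration

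The log score of a forecast with density $p$ at the outcome $z$ is $-\log p(z)$. Call a measurable function $w:\mathcal Z\to[1,2]$ a **tilt**. It defines the injective recalibration
$$p\mapsto wp/p[w].\tag{3}$$
This map improves the log score by $\log(w(z)/p[w])$. By [3], the expected improvement of an injective recalibration equals the decrease of the associated calibration error.

Reading such improvements as statistical evidence is the principle of testing by betting [15]. Selection by pairwise Hellinger-type tests goes back to Le Cam and Birgé [16]. Our statistic also uses sorted partial sums, as does the Kolmogorov–Smirnov calibration error [17].

## 3 Limits of distributional evaluation

We first show what cannot be achieved. The proofs for this and later sections are in Appendix B.

**Example 3.1.** Consider a deterministic chain whose only reward is a fair coin flip at step $H$. Score each model against its own targets and sum over the steps. The true model has expected log score $H\log2$. The model that always predicts $\mathrm{Ber}(1/4)$ scores less than $0.57(H-1)+0.84$, so it wins for every $H\ge3$.

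Distributional realizability is stronger than realizability of the mean, so one might hope to drop Assumption 2.1. An adaptation of the construction of Foster et al. [8] rules this out.

**Proposition 3.2.** *For every $n$ there is a family of episodic problems with $H=3$, a common realizable class of size two, and $d_h\le4\mu_h$, such that every estimator has $\mathbb E_{x\sim\rho}\mathrm{TV}(\hat f(x),\eta(x))\ge1/8$ with probability at least $1/3$ on some member.*

Under Assumption 2.1, the following benchmark remains. Write
$$\mathrm{Err}(f)=\mathbb E_{x\sim\rho}\,\mathrm{dist}(f(x),\eta(x))^2,$$
where $\mathrm{dist}$ is $W_1$ for discounted returns and $\mathrm{TV}$ otherwise.

**Theorem 3.3.** *Let $C\ge2$ and let $d,n\ge1$ be integers. Consider episodic returns with any $H$, or discounted returns with any $\gamma\ge1/2$. There is a family of realizable problems with common classes of sizes $|\mathcal F|=2^d$ and $|\mathcal A|\le2^d$, satisfying (R), such that every estimator has*
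$$\mathrm{Err}(\hat f)\ge\frac1{12800}\min\Big\{1,\frac{Cd}{\kappa n}\Big\}$$
*with probability at least $1/7$ on some member. The episodic family also satisfies (P). The discounted family does so for $d=1$.*

## 4 Selection by recalibration

To match this lower bound, we cannot add up distances over the steps as in (2). We need a discrepancy that behaves like a *squared* distance and still satisfies a linear recursion.

**Definition 4.1.** For distributions $p,q$ and a tilt $w$, let
$$\Phi(p,q,w)=\frac1{p[w]}-q[1/w]-\Omega(w).$$
Here $\Omega(w)=4\,\mathrm{Lip}(1/w)^2$ for discounted returns, and $\Omega=0$ in the other two settings. The **recalibration discrepancy** is $D(p,q)=\sup_w\Phi(p,q,w)$.

**Lemma 4.2.** *The function $D$ is jointly convex, takes values in $[0,1/2]$, and satisfies $D(p,p)=0$. Moreover:*

1. *If $\Omega=0$, then $\mathrm{TV}(p,q)^2\le\int(\sqrt{dp}-\sqrt{dq})^2\le9D(p,q)$. For every measurable $\varphi:\mathcal Z\to[0,1]$,*
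$$|p[\varphi]-q[\varphi]|\le3\sqrt{\mathrm{Var}_q(\varphi)\,D(p,q)}+9D(p,q).$$
2. *For discounted returns, $W_1(p,q)^2\le18D(p,q)$.*
3. *In all three settings, $D(f^+(O),g^+(O))\le\gamma D(f(X'),g(X'))$ for all models $f,g$.*

For $f,g\in\mathcal F$, write $D_{fg}(x)=D(f(x),g(x))$. For each $x$, fix a tilt $w_x$, depending on $f$ and $g$ but not on the data, with
$$\Phi(f(x),g(x),w_x)\ge D_{fg}(x)-\tfrac1{nH}.\tag{4}$$

**Definition 4.3.** The **recalibration gain** of $f$ towards $g$ on a transition $O$ is
$$\ell_{fg}(O)=\frac1{f(X)[w_X]}\,\log\frac{f^+(O)[w_X]}{f(X)[w_X]}.$$

**Example 4.4.** At the last step of an episode we have $f^+(O)=\delta_R$. The logarithm is then exactly the log-score improvement of (3) at the observed reward.

At a general step, let $K$ be the law of $O$ given $X=x$. If $f$ satisfies (1), multiplying $K$ by $f^+(O)[w_x]/f(x)[w_x]$ gives another probability law. The logarithm in Definition 4.3 is the log-score improvement of this law over $K$. The unknown $K$ cancels from it.

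The next lemma controls the gain in both directions.

**Lemma 4.5.** *Let $f,g\in\mathcal F$, $a\in[0,1]$ and $\psi=D_{f\eta}$. Then*
$$\mathbb E\big[e^{a\ell_{\eta g}(O)}\mid X=x\big]\le1,\tag{5}$$
$$\mathbb E\big[e^{-a\ell_{f\eta}(O)}\mid X=x\big]\le1-a\Big(\psi(x)-\gamma P\psi(x)-\tfrac1{nH}\Big).\tag{6}$$

In other words, the true model cannot gain from recalibration. A wrong model gains wherever its discrepancy from the truth decreases along transitions.

It remains to choose transitions over which these decreases telescope. Under (P), we can take the same number from each layer, namely those where the two models disagree most.

**Definition 4.6.** For a pair $(f,g)$, sort the transitions of each layer by decreasing $D_{fg}(X)$, breaking ties by index. Denote the result by $O_{h,(1)},\dots,O_{h,(n)}$. Let $U(f)$ be the largest of the sums
$$\sum_{h=1}^H\sum_{j=1}^k\ell_{fg}(O_{h,(j)})\qquad\text{and}\qquad\sum_{h=1}^H\sum_{i=1}^na(X_{h,i})\,\ell_{fg}(O_{h,i})$$
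over all $g\in\mathcal F$, $1\le k\le n$ and $a\in\mathcal A$. The **selector** returns $\hat f\in\arg\min_{f\in\mathcal F}U(f)$.

The selector does not use $C$, the laws $\mu_h$, or a confidence level.

**Theorem 4.7.** *Let $\eta\in\mathcal F$, $\delta\in(0,1)$ and $L=\log\big(2|\mathcal F|(1+|\mathcal A|)/\delta\big)$.*

1. *Without any coverage assumption, $U(\eta)\le L$ with probability at least $1-\delta/2$.*
2. *Suppose that (R) holds, or that (P) holds and $n\ge8C(1+\log H)$. With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies*
$$\mathbb E_{x\sim\rho}D(f(x),\eta(x))\le\frac{16C\,(U(f)+L+2)}{\kappa n}.$$

*On the intersection of these events, every $f$ with $U(f)\le L$, including $\hat f$, satisfies*
$$\mathbb E_{x\sim\rho}D(f(x),\eta(x))\le\varepsilon_n:=\frac{32C(L+1)}{\kappa n}.$$

## 5 Applications

We now translate Theorem 4.7 into the usual error measures and into guarantees for decisions.

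**Evaluation.** Lemma 4.2 gives the following at once.

**Corollary 5.1.** *Under the conditions of Theorem 4.7, with probability at least $1-\delta$:*

| Setting | Distance | Bound on $\mathrm{Err}(\hat f)$ |
|---|---|---|
| Episodic returns | total variation | $288\,C(L+1)/n$ |
| Discounted returns | $W_1$ | $576\,C(L+1)/((1-\gamma)n)$ |
| Successor measures | total variation | $288\,C(L+1)/((1-\gamma)n)$ |

The first and last bounds also hold in Hellinger distance. By convexity, all three hold for the mixture $\bar f=\mathbb E_{x\sim\rho}f(x)$ of the selected model as an estimate of $\bar\eta$.

At constant confidence, the episodic bound matches Theorem 3.3 under either coverage condition. The discounted bound matches it in all parameters under (R), and in $C$, $\gamma$ and $n$ under (P).

To compare with (2), take a product of $H$ classes of size $N$. Up to logarithms, (2) gives the total variation error $H\sqrt{C\log N/n}$, whereas we obtain $\sqrt{HC\log N/n}$. For a list of $N$ complete models, we obtain $\sqrt{C\log N/n}$. The assumptions differ, since we drop completeness and use stronger coverage. Proposition 3.2 shows that some such exchange is unavoidable.

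**Policy optimization.** Consider episodic returns, with all returns and predictions supported on $[0,1]$. Let $\Pi$ be a finite set of policies whose true models $\eta^\pi$ all lie in $\mathcal F$. For each policy, compute $U_\pi$ as above, and use $\delta/|\Pi|$ in place of $\delta$ in $L$ and $\varepsilon_n$. For a criterion $J$, choose pessimistically, as in [18]:
$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \min\{J(\bar f):U_\pi(f)\le L\}.$$
Each mixture uses the initial state–action law of $\pi$, and an empty minimum counts as $-\infty$.

**Corollary 5.2.** *Fix $\pi\in\Pi$ for which the conditions of Theorem 4.7(2) hold. No coverage is required for the other policies. With probability at least $1-\delta$,*
$$J(\bar\eta^\pi)-J(\bar\eta^{\hat\pi})\le\begin{cases}3\sqrt{\mathrm{Var}(\bar\eta^\pi)\,\varepsilon_n}+9\varepsilon_n&\text{if }J\text{ is the mean},\\[2pt]3\sqrt{\varepsilon_n/\alpha}+9\varepsilon_n/\alpha&\text{if }J=\mathrm{CVaR}_\alpha,\end{cases}$$
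*where $\mathrm{CVaR}_\alpha(p)=\sup_b\{b-p[(b-z)_+]/\alpha\}$ and $0<\alpha\le1$.*

Earlier variance-dependent bounds for distributional offline learning use completeness and carry polynomial factors in $H$ [19]. Horizon-free bounds of this form were obtained in [20] from a realizable class of transition models. Corollary 5.2 needs neither completeness nor a transition model.

## 6 Conclusion

We showed that realizability suffices for distributional off-policy evaluation under either standard strengthening of concentrability, and we determined the minimax rate for episodic returns. The argument rests on the log-score gain of an injective recalibration. This gain is computable from single transitions, and the discrepancy it detects telescopes over the horizon.

Some questions remain. We assume independent transitions and a finite, exactly realizable class, and the selector enumerates pairs of models. Under (P), we have not shown that the minimum sample size $C\log H$ is necessary. Nor have we shown under (P) that $\log|\mathcal F|$ must multiply $1/(1-\gamma)$ for discounted returns.

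## Appendix A: Overview

Appendix B proves one auxiliary lemma and then the results in their order of appearance. It uses these standard facts.

- **Ville's inequality.** A nonnegative supermartingale starting at one ever reaches $e^L$ with probability at most $e^{-L}$.
- **Chernoff's bound.** A binomial variable $N$ satisfies $\mathbb P(N\le(1-t)\mathbb EN)\le e^{-t^2\mathbb EN/2}$ for $t\in(0,1)$.
- **Assouad's lemma** [21, Theorem 2.12]. Let data laws be indexed by $\theta\in\{\pm1\}^d$. Suppose their Kullback–Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate. Then every estimator of $\theta$ makes at least $d/4$ coordinate errors in expectation, for some $\theta$.
- **Kantorovich duality.** On a compact metric space, $W_1(p,q)$ is the maximum of $p[\varphi]-q[\varphi]$ over 1-Lipschitz functions $\varphi$.

## Appendix B: Proofs

### B.1 Helpers

**Lemma B.1.** *Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, let $\psi$ take values in $[0,1/2]$, and let $k=\lfloor n/(8C)\rfloor\ge1$. Let $S$ be the sum of the $k$ largest values among the $\psi(X_i)$. Let $M$ be the supremum of $\nu[\psi]$ over probability laws $\nu\le C\mu$. Then*
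$$\mathbb E\,e^{kM-S}\le1+e^{-k}.$$

*Proof.* It suffices to prove the bound with $\nu[\psi]$ in place of $M$, for each fixed $\nu\le C\mu$.

Let $Y_1,Y_2,Y_3$ be independent copies of $\psi(X)$ with $X\sim\nu$. We claim that
$$\mathbb E\,e^{Y_3-\max(Y_1,Y_2)}\le1.$$
Condition on the sorted values $y_1\le y_2\le y_3$ and put $t=y_3-y_2$. By exchangeability, the conditional expectation is
$$\tfrac13\big(e^{y_1-y_3}+e^{-t}+e^t\big)\le\tfrac13\big(2e^{-t}+e^t\big)\le1.$$
The last step is equivalent to $(e^t-1)(e^t-2)\le0$, which holds because $0\le t\le1/2$. This proves the claim. Jensen's inequality in $Y_3$ then gives
$$\mathbb E\,e^{\nu[\psi]-\max(Y_1,Y_2)}\le1.\tag{7}$$

Now accept each $X_i$ independently with probability $\nu(X_i)/(C\mu(X_i))$. The number $N$ of accepted points is binomial with mean $n/C\ge8k$, so
$$\mathbb P(N<2k)\le e^{-9n/(32C)}\le e^{-9k/4}.$$
Given the set of accepted indices, the accepted points are i.i.d. with law $\nu$.

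If $N\ge2k$, group the first $2k$ accepted points into pairs. Then $S$ is at least the sum of the $k$ pairwise maxima. By (7), this event contributes at most one to $\mathbb E\,e^{k\nu[\psi]-S}$. The event $N<2k$ contributes at most $e^{k/2}e^{-9k/4}\le e^{-k}$. ∎

### B.2 Proposition 3.2

Let $(\theta,\alpha,\beta)$ be either $(\frac12,\frac14,\frac34)$ or $(\frac14,\frac12,\frac12)$, and put $N=6n^2$. The layers are $\{x_0\}$, $[N]\times[4]$ and $\{\mathsf{good},\mathsf{bad},\mathsf{hidden}\}$. For each $j\in[N]$, fix a set $\omega_j\subset[4]$ of size $4\theta$. The transitions are as follows.

- From $x_0$, move to $(j,c)$ with $j$ uniform and $c$ uniform in $\omega_j$.
- From $(j,c)$ with $c\in\omega_j$, move to $\mathsf{good}$ with probability $\alpha$, and otherwise to $\mathsf{bad}$.
- From $(j,c)$ with $c\notin\omega_j$, move to $\mathsf{hidden}$ with probability $\beta$, and otherwise to $\mathsf{bad}$.

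Rewards are zero in the first two layers. They are $1$ at $\mathsf{good}$, $0$ at $\mathsf{bad}$, and $\mathrm{Ber}(\alpha/\beta)$ at $\mathsf{hidden}$. Every state in the first two layers then has return law $\mathrm{Ber}(\alpha)$. Thus $\eta$ does not depend on $\omega$, and two models realize the family. Let $\mu_2$ be uniform, and let $\mu_3$ be uniform on $\{\mathsf{good},\mathsf{bad}\}$. Then $d_h\le4\mu_h$.

Draw the sets $\omega_j$ independently and uniformly. The data contain $2n$ independent uniform indices $j$. They are distinct except with probability at most $2n^2/N=1/3$.

Given distinct indices, the transitions are independent and every observed $c$ is uniform. Independently of its starting point, a second-layer transition reaches $\mathsf{good}$ with probability $\theta\alpha=1/8$ and $\mathsf{hidden}$ with probability $(1-\theta)\beta=3/8$. These values agree for both triples, as does the law of the third-layer data.

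The two mixture laws of the data are therefore within $1/3$ in total variation. Every test between them errs with probability at least $1/3$ under one of them. Since $\mathrm{TV}(\mathrm{Ber}(\frac14),\mathrm{Ber}(\frac12))=\frac14$, an estimate with error below $1/8$ identifies the triple. Hence the claim holds for some triple and some $\omega$. ∎

### B.3 Theorem 3.3

Let $\theta\in\{\pm1\}^d$, and define $\alpha>0$ by $\alpha^2=\min\{1/4,\ Cd/(16\kappa n)\}$. In both constructions, $\mathcal F$ and $\mathcal A$ consist of the true models and the true scaled ratios of the family. We use
$$\mathrm{KL}(\mathrm{Ber}(s)\,\|\,\mathrm{Ber}(t))\le\frac{(s-t)^2}{t(1-t)}.$$

**Regarding episodic returns.** The first layer is $\{x_0,x_1\}$, with $\rho=\delta_{x_0}$ and $\mu_1(x_0)=1/C$. Every later layer has one state. Both (P) and (R) hold.

Only $x_0$ yields a reward. It takes $2d$ distinct values in $[0,1]$, labelled by $(j,\sigma)\in[d]\times\{\pm1\}$, with probabilities $(1+\sigma\theta_j\alpha)/(2d)$. Changing one coordinate of $\theta$ gives a divergence of at most $8n\alpha^2/(Cd)\le1/2$ between the data laws.

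Let $\hat\theta_j$ be a sign $\sigma$ that maximizes the estimated mass of $(j,\sigma)$. Each wrong coordinate contributes at least $\alpha/d$ to the $L^1$ error. If a fraction $e$ of the coordinates is wrong, then $\mathrm{Err}(\hat f)\ge(\alpha e/2)^2$.

**Regarding discounted returns.** The states are $0,1,\dots,d$, and $\rho$ is uniform on $[d]$. State $0$ is absorbing with reward zero. State $j\ge1$ gives reward one, moves to $0$ with probability $\lambda_j=(1-\gamma)(1+\theta_j\alpha)/2$, and otherwise stays.

Put $\mu_1(j)=1/(Cd)$ for $j\ge1$, so that $\mu_1(0)\ge1/2$. Since $d_1(j)\le1/d$ for $j\ge1$, condition (R) holds. For $d=1$, so does (P).

We have $(1-\gamma)/4\le\lambda_j\le1/2$. Changing one coordinate therefore gives a divergence of at most $8n(1-\gamma)\alpha^2/(Cd)\le1/2$.

The mean of $\eta(j)$ is $(1+\gamma(1+\theta_j\alpha)/2)^{-1}$. Its two possible values differ by at least $\gamma\alpha/(1+\gamma/2)^2\ge\alpha/5$. Choose $\hat\theta_j$ according to which value is closer to the mean of $\hat f(j)$. A wrong coordinate forces $W_1(\hat f(j),\eta(j))\ge\alpha/10$. Thus $\mathrm{Err}(\hat f)\ge e\alpha^2/100$.

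**Regarding the probability.** By Assouad's lemma, $\mathbb Ee\ge1/4$ for some $\theta$. Since $e\le1$, this implies $\mathbb P(e\ge1/8)\ge1/7$. On that event, $\mathrm{Err}(\hat f)\ge\alpha^2/800$ in both constructions, which gives the stated bound. ∎

### B.4 Lemma 4.2

Constant tilts give $\Phi=0$, and every tilt gives $\Phi\le1-\frac12$. Jensen's inequality yields
$$1/p[w]\le p[1/w],\tag{8}$$
so $D(p,p)=0$. For each $w$ with finite penalty, $\Phi$ is convex in $(p,q)$. Hence so is $D$.

**Regarding part 1.** For measurable $u$ with $|u|\le1$, take $w=(3+u)/2$. Then
$$\frac1{p[w]}\ge\frac23-\frac{2p[u]}9,\qquad\frac1w=\frac23-\frac{2u}9+\frac{2u^2}{9(3+u)}\le\frac23-\frac{2u}9+\frac{u^2}9.$$
It follows that
$$9D(p,q)\ge2(q[u]-p[u])-q[u^2].\tag{9}$$

Identify $p$ and $q$ with their densities with respect to a common dominating measure, and take $u=(q-p)/(q+p)$. Then (9) gives
$$9D\ge\int\frac{(p-q)^2}{p+q}\ge\int(\sqrt p-\sqrt q)^2\ge\mathrm{TV}(p,q)^2.$$

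For the second claim we may assume $D>0$, since otherwise $p=q$. Let $V=\mathrm{Var}_q(\varphi)$ and $s\in(0,1]$. Taking $u=\pm s(\varphi-q[\varphi])$ in (9) gives
$$|p[\varphi]-q[\varphi]|\le\frac{9D}{2s}+\frac{sV}2.$$
Choose $s=3\sqrt{D/V}$ if $V\ge9D$, and $s=1$ otherwise.

**Regarding part 2.** Let $W=W_1(p,q)\le1$. Choose a 1-Lipschitz $\varphi$ with $p[\varphi]-q[\varphi]=W$. The diameter is at most one, so we may shift $\varphi$ to take values in $[0,1]$.

Put $s=W/9$ and $v=\frac12+s\varphi$. Then $w=1/v$ is a tilt with $\Omega(w)\le4s^2$. Let $\bar v=p[v]$. Since $v\ge1/2$ and $\mathrm{Var}_p(v)\le s^2/4$,
$$p[w]=\frac1{\bar v}+p\Big[\frac{(v-\bar v)^2}{v\bar v^2}\Big]\le\frac1{\bar v}\Big(1+\frac{s^2}{2\bar v}\Big).$$
Hence $1/p[w]\ge\bar v-s^2/2$, and
$$D(p,q)\ge sW-\tfrac12s^2-4s^2=W^2/18.$$

**Regarding part 3.** For episodic returns, composition with the bijection $z\mapsto R+z$ preserves the set of tilts, so equality holds. For successor measures, the claim follows from convexity and $D(\delta_X,\delta_X)=0$.

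For discounted returns, let $p=f(X')$ and $q=g(X')$. Let $D_t$ be the supremum defining $D(p,q)$ with the penalty $t\Omega$ in place of $\Omega$. As a supremum of affine functions, $D_t$ is convex in $t>0$. By (8), duality and part 2,
$$D_t\le\sup_{s\ge0}\,(sW-4ts^2)=\frac{W^2}{16t}\le\frac9{8t}D_1.\tag{10}$$

The map $b(z)=(1-\gamma)R+\gamma z$ sends $\mathcal Z$ into itself, and $\Omega(w\circ b)\le\gamma^2\Omega(w)$. Therefore $D(f^+(O),g^+(O))\le D_t$ with $t=\gamma^{-2}$.

If $\gamma\le8/9$, then (10) gives $D_t\le\gamma D_1$. Otherwise $t\in[1,3/2]$. By (10) we have $D_{3/2}\le\frac34D_1$, so convexity gives
$$D_t\le\big(1-\tfrac{t-1}2\big)D_1\le\gamma D_1.$$
The last step uses $\gamma^{-2}-1\ge2(1-\gamma)$. ∎

### B.5 Lemma 4.5

We use $y^s\le1+s(y-1)$ for $y>0$ and $s\in[0,1]$. All expectations are conditional on $X=x$.

**Regarding (5).** Let $w$ be the tilt for $(\eta,g)$ at $x$, and put $c=\eta(x)[w]\ge1$. Then
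$$e^{a\ell_{\eta g}(O)}=\Big(\frac{\eta^+(O)[w]}c\Big)^{a/c}\le1+\frac ac\Big(\frac{\eta^+(O)[w]}c-1\Big).$$
By (1), the right side has expectation one.

**Regarding (6).** Let $w$ be the tilt for $(f,\eta)$ at $x$, and put $c=f(x)[w]\ge1$. Then
$$e^{-a\ell_{f\eta}(O)}=\Big(\frac c{f^+(O)[w]}\Big)^{a/c}\le1+a\Big(\frac1{f^+(O)[w]}-\frac1c\Big).$$
The definition of $D$ and Lemma 4.2(3) give
$$\frac1{f^+(O)[w]}\le\eta^+(O)[1/w]+\Omega(w)+\gamma\psi(X').$$
Take expectations and apply (1) to the function $1/w$. This yields
$$\mathbb E\Big[\frac1{f^+(O)[w]}\Big]-\frac1c\le-\Phi(f(x),\eta(x),w)+\gamma P\psi(x).$$
The claim now follows from (4). ∎

### B.6 Theorem 4.7

Let $\mathbf X$ denote all starting points in the data. Given $\mathbf X$, the sorted orders and the weights are fixed, and the transitions remain independent.

**Regarding part 1.** Fix $g$ and condition on $\mathbf X$. By (5),
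$$k\mapsto\exp\Big(\sum_h\sum_{j\le k}\ell_{\eta g}(O_{h,(j)})\Big)$$
is a nonnegative supermartingale with value one at $k=0$. By Ville's inequality, it exceeds $e^L$ for some $k$ with probability at most $e^{-L}$. For each $a\in\mathcal A$, (5) and Markov's inequality give the same bound for the weighted sum. A union bound gives
$$\mathbb P(U(\eta)>L)\le|\mathcal F|(1+|\mathcal A|)e^{-L}=\delta/2.$$

For part 2, fix $f$ and put $\psi=D_{f\eta}$. Under each coverage condition, we find a sum $G\le U(f)$ with
$$\mathbb E\,e^{-G}\le\exp\Big(2-\frac{\kappa n}{16C}\,\rho[\psi]\Big).\tag{11}$$

**Regarding (11) under (P).** Let $k=\lfloor n/(8C)\rfloor$. The condition on $n$ implies $k\ge1$, $k\ge\log H$ and $k\ge n/(16C)$. Sort with respect to the pair $(f,\eta)$, and put
$$G=\sum_h\sum_{j\le k}\ell_{f\eta}(O_{h,(j)}),\qquad S_h=\sum_{j\le k}\psi(X_{h,(j)}),\qquad M_h=\sup_{\nu\le C\mu_h}\nu[\psi].$$
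The supremum is over probability laws. Set $M_{H+1}=0$ in the episodic setting and $M_2=M_1$ otherwise. By (P) and $\psi(\bot)=0$, we have
$$\rho[\psi]\le M_1,\qquad P\psi\le M_{h+1}\ \text{ on }\mathcal X_h.$$
In all three settings, $\sum_{h=1}^H(M_h-\gamma M_{h+1})=\kappa M_1$.

Apply (6) with $a=1$ to the $kH$ selected transitions, and use $1-y\le e^{-y}$. This gives
$$\mathbb E[e^{-G}\mid\mathbf X]\le\exp\Big(1-\sum_h(S_h-\gamma kM_{h+1})\Big)=e^{1-\kappa kM_1}\prod_{h=1}^He^{kM_h-S_h}.$$
The layers are independent. By Lemma B.1, the last product has expectation at most $(1+e^{-k})^H\le e$. This proves (11).

**Regarding (11) under (R).** Let $G=\sum_{h,i}a^*(X_{h,i})\,\ell_{f\eta}(O_{h,i})$. Integrate (6) with $a=a^*(x)$ against $\mu_h$. By independence,
$$\mathbb E\,e^{-G}\le\exp\Big(1-\frac nC\sum_{h=1}^Hd_h[\psi-\gamma P\psi]\Big).$$
In the episodic setting, $d_hP=d_{h+1}$ and $\psi(\bot)=0$. Otherwise, $d_1-\gamma d_1P=(1-\gamma)\rho$. In both cases the sum equals $\kappa\rho[\psi]$, which proves (11).

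**Regarding part 2.** By (11) and Markov's inequality, except with probability $e^{-L}$,
$$U(f)\ge G\ge\frac{\kappa n}{16C}\,\rho[\psi]-2-L.$$
A union bound over $f$ costs at most $|\mathcal F|e^{-L}\le\delta/2$. The final statement of the theorem follows because $U(\hat f)\le U(\eta)\le L$. ∎

### B.7 Corollary 5.2

Apply Theorem 4.7(1) to every policy and Theorem 4.7(2) to $\pi$. All these events hold together with probability at least $1-\delta$.

On this event, each true model is feasible in the minimum for its own policy. Let $f$ attain the minimum for $\pi$. By the choice of $\hat\pi$,
$$J(\bar\eta^{\hat\pi})\ge\min\{J(\bar g):U_{\hat\pi}(g)\le L\}\ge J(\bar f).$$
Put $p=\bar f$ and $q=\bar\eta^\pi$. Jensen's inequality, applied to $\Phi$ for each tilt, gives $D(p,q)\le\varepsilon_n$.

For the mean, apply Lemma 4.2(1) with $\varphi(z)=z$ on $[0,1]$.

For $\mathrm{CVaR}_\alpha$, the supremum for $q$ is attained at an $\alpha$-quantile $b\in[0,1]$, which satisfies $q(\{z<b\})\le\alpha$. On $[0,1]$, the function $\varphi(z)=(b-z)_+$ takes values in $[0,1]$, and $\mathrm{Var}_q(\varphi)\le\alpha$. By Lemma 4.2(1),
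$$J(q)-J(p)\le\frac{p[\varphi]-q[\varphi]}\alpha\le3\sqrt{\varepsilon_n/\alpha}+9\varepsilon_n/\alpha.\qquad∎$$
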